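\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bt}[1]{\mathbf{#1}}
\newcommand{\baseL}{\tilde{\mathbf{L}}}
\newcommand{\bfm}{\boldsymbol{\mu}}
\newcommand{\bfl}{\boldsymbol{\lambda}}
\newcommand{\diag}[1]{\mathrm{diag}(#1)}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Fast DCT+ from a Three-Term Recurrence:\\
A Short Proof for Rank-One Updates of the Path Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the Fast DCT+ theorem of
Fern\'andez-Mendui\~na, Pavez and Ortega: after a signal-independent setup, the
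graph Fourier transform of any symmetric rank-one update of the path Laplacian
can be applied with precision $\epsilon$ in $O(n\log n+n\log(1/\epsilon))$
arithmetic operations. Earlier proofs go through a Cauchy matrix. We instead
solve the eigenvalue equation from one end of the path. This shows that every
transform coefficient, with at most one exception, is a bounded combination of
the values of two cosine polynomials. The fast Fourier transform and the Lagrange
remainder formula then finish the proof. In exact arithmetic, the Euclidean error
is at most $\epsilon$ times the norm of the signal, for every update and with no
assumption on eigenvalue gaps. The argument extends to rank-$k$ updates of the
path. We also include a short derivation of the Cauchy factorization under its
usual nondegeneracy assumptions.
\end{abstract}

\noindent\textbf{Index Terms:} Graph Fourier transform, DCT+, path graph,
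rank-one update, three-term recurrence, Lagrange interpolation.

\section{Introduction}

Applying a graph Fourier transform (GFT) as a dense matrix takes $O(n^2)$
operations. For the path graph, whose GFT is the discrete cosine transform (DCT)
\cite{strang}, the fast Fourier transform (FFT) lowers this to $O(n\log n)$.
Fern\'andez-Mendui\~na, Pavez and Ortega \cite{dctplus} showed that this speed
survives a rank-one update of the Laplacian, such as a new self-loop or a
reweighted edge, and named the resulting transforms DCT+. They first factor the
updated GFT into the original GFT and a scaled Cauchy matrix
\cite[Thm.~3.1]{dctplus}. From this they derive their Fast DCT+ theorem, which
gives precision $\epsilon$ at cost $O(n\log n+n\log(1/\epsilon))$
\cite[Thm.~3.3]{dctplus}.

The two existing routes to such an algorithm both start from the Cauchy matrix.
The proof in \cite{dctplus} uses deflation, strict interlacing and the eigenvector
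formula of \cite{bunch}. It then turns the Cauchy sum into a ratio of
trigonometric polynomials, through an identity of Gastinel \cite{gastinel} and the
discrete orthogonality of Chebyshev polynomials, and evaluates the numerator by
the non-uniform FFT (NUFFT) \cite{dutt}. The denominator can be arbitrarily small,
and its effect on the error is not estimated there. The other route applies the
Cauchy matrix by the fast multipole method, as Gu and Eisenstat did for the
tridiagonal eigenproblem \cite{gu}. Reznik \cite{reznik} and Thornton
\cite{thornton} recently used it for autoregressive Karhunen--Lo\`eve transforms.
It works for any base graph, but it rests on a multilevel approximation scheme and
its error analysis.

In this paper we avoid the Cauchy matrix. On a path, the eigenvalue equation is a
recurrence, so an eigenvector is determined by its eigenvalue and two scalars: its
first entry and the size of the forcing term created by the update. Both scalars
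are bounded, except for at most one eigenvector. Solving the recurrence writes the
transform in terms of two cosine polynomials \emph{with no denominator}
(Lemma~\ref{lem:rec}). Absolute accuracy for these polynomials is therefore
enough, and ordinary Lagrange interpolation provides it
(Lemma~\ref{lem:interp}). This proves the Fast DCT+ theorem for every rank-one
update (Theorem~\ref{thm:fast}), with the FFT as the only fast algorithm taken for
granted. As in \cite{dctplus}, we count exact arithmetic operations and exclude
the signal-independent setup.

The ingredients are classical, and the contribution is the proof that they give
together. The plan of evaluating a trigonometric polynomial at angles determined
by the new eigenvalues comes from \cite{dctplus}. Our solution of the recurrence
is variation of constants, written with the Poisson kernel. For updates at the
ends of the path it yields the known sinusoidal eigenvectors (see \cite{reznik}),
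and it is close in spirit to the Toeplitz-plus-finite-rank connection matrices of
Webb and Olver \cite{webb}. Following an oversampled FFT by local interpolation is
an early form of the NUFFT; see Boyd \cite{boyd}. We prove the estimate that we
need. To cover both central statements of \cite{dctplus}, we also derive the
factorization (Theorem~\ref{thm:cauchy}). That derivation condenses the standard
argument \cite{bunch} (see also \cite{fasino}), and we claim no novelty for it.

\medskip
\noindent\textbf{Notation.} Vectors and matrices are set in bold, $\bt e_j$ is the
$j$th canonical vector, and $\norm{\cdot}$ is the Euclidean or spectral norm.
Throughout, $n\ge2$. The shift $\bt Z\in\mathbb R^{n\times n}$ is given by
$\bt Z\bt e_j=\bt e_{j+1}$ for $j<n$ and $\bt Z\bt e_n=\bt 0$, so that
$\bt Z^n=\bt 0$ and $\norm{\bt Z}=1$.

\section{Preliminaries}

\begin{definition}[Cauchy matrix]
If $\lambda_j\ne\mu_i$ for all $i,j$, then $\bt C(\bfl,\bfm)$ is the matrix whose
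$(j,i)$ entry is $1/(\lambda_j-\mu_i)$.
\end{definition}

\begin{definition}[Path Laplacian]
The Laplacian of the path on $n$ vertices is the symmetric matrix $\baseL$ with
quadratic form $\bt y^\top\baseL\bt y=\sum_{j=1}^{n-1}(y_j-y_{j+1})^2$.
\end{definition}

The first row of this matrix is $(1,-1,0,\dots,0)$, and rows $2,\dots,n-1$ carry
the stencil $(-1,2,-1)$. Its quadratic form lies between $0$ and
$4\norm{\bt y}^2$, so its spectrum is contained in $[0,4]$.

\subsection{Rank-one relationships}

Let $\baseL=\bt U\diag{\bfl}\bt U^\top$ be any real symmetric matrix, and let
\[
\bt L=\baseL+\rho\,\bt v\bt v^\top=\bt X\diag{\bfm}\bt X^\top,
\qquad \rho\in\mathbb R,\quad \bt v\in\mathbb R^n,
\]
with $\bt U$ and $\bt X$ orthogonal. Put $\bt z=\bt U^\top\bt v$ and
$\bt a=-\rho\,\bt X^\top\bt v$. The eigenvalue equation for the $i$th column
$\bt x_i$ of $\bt X$ then reads
\begin{equation}\label{eq:eig}
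(\baseL-\mu_i\bt I)\,\bt x_i=a_i\bt v .
\end{equation}

\begin{definition}[DCT+ \cite{dctplus}]
When $\baseL$ is the path Laplacian, the map $\bt s\mapsto\bt X^\top\bt s$ is
called a DCT+.
\end{definition}

\section{Main results}

Both results come from \eqref{eq:eig}. Reading it in the eigenbasis of $\baseL$
gives the factorization. The hypotheses below are the standing assumptions of
\cite[Sec.~4]{dctplus}.

\begin{theorem}\label{thm:cauchy}
Let $\baseL$ be symmetric with distinct eigenvalues, let $\rho\neq0$, and suppose
that no entry of $\bt z$ vanishes. Then $\lambda_j\ne\mu_i$ for all $i,j$, and
\[
\bt X=\bt U\diag{\bt z}\,\bt C(\bfl,\bfm)\,\diag{\bt a},\qquad
\bt X^\top=-\diag{\bt a}\,\bt C(\bfm,\bfl)\,\diag{\bt z}\,\bt U^\top .
\]
\end{theorem}

Reading \eqref{eq:eig} vertex by vertex gives the fast algorithm, and needs none
of these hypotheses.

\begin{theorem}[Fast DCT+]\label{thm:fast}
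Let $\baseL$ be the path Laplacian, let $\rho$ and $\bt v$ be arbitrary, and let
$\bt X$ be any orthonormal eigenbasis of $\bt L$. Given $O(n)$ precomputed numbers
that do not depend on the signal, Algorithm~\ref{alg} maps any
$\bt s\in\mathbb R^n$ and $\epsilon\in(0,1)$ to a vector $\bt q$ with
\[
\norm{\bt q-\bt X^\top\bt s}\le\epsilon\norm{\bt s}
\]
in $O(n\log n+n\log(1/\epsilon))$ exact arithmetic operations. The implied
constants are absolute. The same bounds hold for the inverse transform
$\bt s\mapsto\bt X\bt s$.
\end{theorem}

To describe the algorithm, rescale $\rho$ so that $\norm{\bt v}=1$. (If
$\bt v=\bt 0$, take $\rho=0$ and $\bt v=\bt e_1$.) Let $\mathcal I$ be the set of
indices with $\mu_i\in[0,4]$, and write $\mu_i=2-2\cos\theta_i$ with
$\theta_i\in[0,\pi]$ for $i\in\mathcal I$. Define
\begin{equation}\label{eq:defs}
\bt g=(1,-1,1,-1,\dots)^\top,\qquad
\bt w=(\bt Z+\bt Z^3+\bt Z^5+\cdots)\,\bt v,\qquad
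\bt P(\theta)=\bt I+2\sum_{m=1}^{n-1}\cos(m\theta)\,\bt Z^m .
\end{equation}
For a fixed signal $\bt s$ and $\bt y\in\{\bt g,\bt w\}$, we use the cosine
polynomial
\begin{equation}\label{eq:F}
F_{\bt y}(\theta)=\bt s^\top\bt P(\theta)\bt y
=c_0+2\sum_{m=1}^{n-1}c_m\cos(m\theta),\qquad
c_m=\bt s^\top\bt Z^m\bt y=\sum_{j=1}^{n-m}s_{j+m}\,y_j .
\end{equation}

\begin{algorithm}[t]
\caption{DCT+ by correlation and interpolation.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Signal $\bt s$, precision $\epsilon$. Stored: $\bt w$;
$(\theta_i,X_{1i},a_i)$ for $i\in\mathcal I$; $\bt x_i$ for $i\notin\mathcal I$.
\STATE Let $N$ be the power of two in $[8n,16n)$, $h=2\pi/N$, and
$p=\lceil\log_2(10n^{5/2}/\epsilon)\rceil$.
\STATE For $\bt y=\bt g,\bt w$, compute the correlation $c_0,\dots,c_{n-1}$ in
\eqref{eq:F} by FFT.
\STATE Sample $F_{\bt g}$ and $F_{\bt w}$ on the grid $h\mathbb Z$, using one FFT
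of length $N$ for each.
\STATE For $i\in\mathcal I$, get $\hat F_{\bt g}(\theta_i)$ and
$\hat F_{\bt w}(\theta_i)$ by Lagrange interpolation at the $p$ grid points
nearest $\theta_i$.
\STATE Set $q_i=X_{1i}\hat F_{\bt g}(\theta_i)-a_i\hat F_{\bt w}(\theta_i)$ for
$i\in\mathcal I$, and $q_i=\bt x_i^\top\bt s$ for $i\notin\mathcal I$.
\RETURN $\bt q$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The setup in \cite[Remark~1]{dctplus} supplies $\bfl,\bt U,\bfm,\bt z,\bt a$ and
spends $O(n^2)$ operations on $\bt a$. Ours has the same order. Beyond these data
and the angles $\theta_i$, we need $\bt w$, which takes $O(n)$ additions, and the
first row and at most one column of $\bt X$, which Theorem~\ref{thm:cauchy} gives
in $O(n^2)$. This also covers vanishing entries of $\bt z$: the path has distinct
eigenvalues, each column of $\bt U$ with $z_j=0$ is already an eigenvector of
$\bt L$, and Theorem~\ref{thm:cauchy} applies on the span of the other columns.
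If $\rho=0$, one can take $\bt X=\bt U$.
\end{remark}

\section{Proofs and extensions}

\subsection{Proof of Theorem \ref{thm:cauchy}}

If $a_i=0$, then by \eqref{eq:eig} $\bt x_i$ is an eigenvector of $\baseL$. It is
then a column $\bt u_j$ of $\bt U$ up to sign, so $a_i=\pm\rho z_j\ne0$, a
contradiction. Now multiply \eqref{eq:eig} by $\bt u_j^\top$:
\[
(\lambda_j-\mu_i)\,(\bt U^\top\bt X)_{ji}=z_ja_i\neq0 .
\]
Hence $\lambda_j\ne\mu_i$, and dividing gives the first formula. The second is its
transpose. \qed

\subsection{Proof of Theorem \ref{thm:fast}}

We bound the scalars that describe each eigenvector, solve the recurrence, and
interpolate.

\subsubsection{Pre-processing}

At most one index lies outside $\mathcal I$. Indeed, if $\rho\ge0$, no eigenvalue
of $\bt L$ is negative. If two of them exceeded $4$, their eigenvectors would span
a unit vector $\bt y\perp\bt v$, and then
$4<\bt y^\top\bt L\bt y=\bt y^\top\baseL\bt y\le4$. If $\rho<0$, no eigenvalue
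exceeds $4$, and the same argument rules out two negative ones. So the exceptional
coefficient, if there is one, costs a single inner product.

For $i\in\mathcal I$, both $\mu_i$ and the spectrum of $\baseL$ lie in $[0,4]$.
Since $\bt x_i$ and $\bt v$ are unit vectors, \eqref{eq:eig} gives
\begin{equation}\label{eq:bounds}
|X_{1i}|\le1,\qquad |a_i|\le\norm{\baseL-\mu_i\bt I}\le4 .
\end{equation}

\subsubsection{Reduction to trigonometric polynomials}

\begin{lemma}\label{lem:rec}
For $i\in\mathcal I$, we have
$\bt x_i=\bt P(\theta_i)\,(X_{1i}\,\bt g-a_i\bt w)$. Consequently,
\begin{equation}\label{eq:key}
\bt x_i^\top\bt s=X_{1i}\,F_{\bt g}(\theta_i)-a_i\,F_{\bt w}(\theta_i).
\end{equation}
\end{lemma}

\begin{proof}
Shifting the rows of the path Laplacian down by one gives
$\bt Z\baseL=-\bt I+2\bt Z-\bt Z^2+(\bt e_1-\bt e_2)\bt e_1^\top$. Multiplying
\eqref{eq:eig} by $\bt Z$ therefore yields
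\begin{equation}\label{eq:rec}
(\bt I-2\cos\theta_i\,\bt Z+\bt Z^2)\,\bt x_i
=X_{1i}(\bt e_1-\bt e_2)-a_i\bt Z\bt v
=(\bt I-\bt Z^2)(X_{1i}\,\bt g-a_i\bt w).
\end{equation}
On the other hand, the Poisson kernel identity
\[
\Big(1+2\sum_{m\ge1}\cos(m\theta)\,t^m\Big)(1-2t\cos\theta+t^2)=1-t^2
\]
holds in formal power series, because
$\cos(m+1)\theta+\cos(m-1)\theta=2\cos\theta\cos m\theta$. As $\bt Z$ is
nilpotent, we may substitute $t=\bt Z$. Thus multiplying \eqref{eq:rec} by
$\bt P(\theta_i)$ turns its left side into $(\bt I-\bt Z^2)\bt x_i$. The matrix
$\bt I-\bt Z^2$ is invertible and commutes with $\bt P(\theta_i)$, so it cancels.
\end{proof}

\subsubsection{Evaluation at non-uniform points}

\begin{lemma}\label{lem:interp}
Let $F(\theta)=c_0+2\sum_{m=1}^{n-1}c_m\cos(m\theta)$ with real $|c_m|\le B$, and
let $0<h\le1/n$. Let $\hat F(\theta)$ be the value at $\theta$ of the polynomial of
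degree less than $p$ that agrees with $F$ at the $p$ points of $h\mathbb Z$
nearest $\theta$. Then $|F(\theta)-\hat F(\theta)|\le2nB\,2^{-p}$.
\end{lemma}

\begin{proof}
Termwise differentiation gives $|F^{(p)}|\le2nB\,n^p$. The $j$th nearest grid
point $t_j$ is within $jh/2$ of $\theta$. By the Lagrange remainder formula,
\[
|F(\theta)-\hat F(\theta)|
\le\frac{\max|F^{(p)}|}{p!}\prod_{j=1}^{p}|\theta-t_j|
\le2nB\Big(\frac{nh}{2}\Big)^{p}\le2nB\,2^{-p}.\qedhere
\]
\end{proof}

\noindent\emph{Error.} From \eqref{eq:defs}, $\norm{\bt g}\le n$ and
$\norm{\bt w}\le n$, so the coefficients in \eqref{eq:F} are bounded by
$B=n\norm{\bt s}$. Also $h\le\pi/(4n)<1/n$. By \eqref{eq:bounds}, \eqref{eq:key}
and Lemma~\ref{lem:interp}, each $q_i$ is off by at most
$(1+4)\cdot2n^22^{-p}\norm{\bt s}$. Hence
\[
\norm{\bt q-\bt X^\top\bt s}\le10\,n^{5/2}\,2^{-p}\norm{\bt s}
\le\epsilon\norm{\bt s}.
\]

\noindent\emph{Cost.} Step~2 consists of two zero-padded correlations. In Step~3,
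the samples are the real part of the length-$N$ discrete Fourier transform of
$(c_0,2c_1,\dots,2c_{n-1},0,\dots,0)$, extended periodically. Both steps cost
$O(n\log n)$. In Step~4 the nodes are consecutive grid points. If $\theta_i$ lies
$\tau h$ to the right of the leftmost one, the Lagrange weights are
\[
\frac{(-1)^{p-1-j}}{j!\,(p-1-j)!}\prod_{0\le l<j}(\tau-l)\prod_{j<l<p}(\tau-l),
\qquad j=0,\dots,p-1,
\]
and running products give all of them in $O(p)$ operations. Step~5 costs $O(n)$.
The total is $O(n\log n+np)=O(n\log n+n\log(1/\epsilon))$.

\medskip
\noindent\emph{Inverse.} The algorithm is a linear map $\bt q=\hat{\bt X}^\top\bt s$,
and we have shown that $\norm{\hat{\bt X}-\bt X}\le\epsilon$. Its stages are
Toeplitz matrices, Fourier matrices, and matrices with $O(np)$ nonzero entries.
Applying their transposes in reverse order computes $\hat{\bt X}\bt s$ at the same
cost. \qed

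\subsection{Extension to other graphs and rank-$k$ updates}

Equation \eqref{eq:rec} is linear in the forcing term, so each additional rank
adds one polynomial.

\begin{corollary}
Let $\baseL$ be the path Laplacian, and let $\bt L-\baseL$ be real symmetric of
rank at most $k$, where $1\le k\le n$. Given $O(kn)$ precomputed numbers, any
orthonormal eigenbasis of $\bt L$, or its transpose, can be applied to $\bt s$
with error at most $\epsilon\norm{\bt s}$ in $O(kn\log(n/\epsilon))$ exact
arithmetic operations.
\end{corollary}

\begin{proof}
Write $\bt L-\baseL=\sum_{r=1}^k\rho_r\bt v_r\bt v_r^\top$ with orthonormal
$\bt v_r$. The form of $\bt L$ is at most $4\norm{\bt y}^2$ on vectors $\bt y$
orthogonal to every $\bt v_r$ with $\rho_r>0$, and is nonnegative on vectors
orthogonal to every $\bt v_r$ with $\rho_r<0$. The dimension count used above then
leaves at most $k$ eigenvalues outside $[0,4]$. These are treated by inner
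products.

For the others, $(\baseL-\mu_i\bt I)\bt x_i=\sum_ra_{ri}\bt v_r$ with
$a_{ri}=-\rho_r\bt v_r^\top\bt x_i$, and $|a_{ri}|\le4$ by orthonormality. Define
$\bt w_r$ from $\bt v_r$ as in \eqref{eq:defs}. The proof of Lemma~\ref{lem:rec}
gives
$\bt x_i^\top\bt s=X_{1i}F_{\bt g}(\theta_i)-\sum_ra_{ri}F_{\bt w_r}(\theta_i)$.
Evaluate these $k+1$ polynomials as before, with
$p=\lceil\log_2((2+8k)n^{5/2}/\epsilon)\rceil=O(\log(n/\epsilon))$.
\end{proof}

The cycle and the path with self-loops at its ends are updates of rank at most
two. Their own rank-one updates are therefore covered with $k\le3$.

\section{Example}

We report no numerical experiments, but \eqref{eq:key} can be checked by hand in a
case that Theorem~\ref{thm:cauchy} excludes. Close the path on three vertices into
a triangle, so that $\rho=2$ and $\bt v=(\bt e_1-\bt e_3)/\sqrt2$. The eigenvalue
$\mu=3$ is double, and is also an eigenvalue of the path. Here $\theta=2\pi/3$,
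$\bt P(\theta)=\bt I-\bt Z-\bt Z^2$ and $\bt w=\bt e_2/\sqrt2$. An eigenvector
$\bt x=(x_1,x_2,x_3)^\top$ has $a=-\sqrt2\,(x_1-x_3)$, and Lemma~\ref{lem:rec}
states that
\[
\bt x=x_1(1,-2,1)^\top+(x_1-x_3)(0,1,-1)^\top=(x_1,\,-x_1-x_3,\,x_3)^\top .
\]
This is the plane orthogonal to the constant vector, which is indeed the
eigenspace.

\section{Conclusion}

We proved the Fast DCT+ theorem from a recurrence, the FFT and the Lagrange
remainder formula. Because the recurrence introduces no small denominator, one
error bound covers all rank-one updates of the path. The argument does not replace
Cauchy-matrix methods for general base graphs, and it does not address the pruning
scheme of \cite{dctplus}. Rounding errors and practical running times remain to be
studied.

\begin{thebibliography}{99}

\bibitem{strang}
G.~Strang, ``The discrete cosine transform,'' \emph{SIAM Rev.}, vol.~41, no.~1,
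pp.~135--147, 1999.

\bibitem{dctplus}
S.~Fern\'andez-Mendui\~na, E.~Pavez, and A.~Ortega, ``Fast DCT+: A family of fast
transforms based on rank-one updates of the path graph,'' in \emph{Proc. IEEE
ICASSP}, 2025; arXiv:2409.08970.

\bibitem{bunch}
J.~R. Bunch, C.~P. Nielsen, and D.~C. Sorensen, ``Rank-one modification of the
symmetric eigenproblem,'' \emph{Numer. Math.}, vol.~31, pp.~31--48, 1978.

\bibitem{gastinel}
N.~Gastinel, ``Inversion d'une matrice g\'en\'eralisant la matrice de Hilbert,''
\emph{Chiffres}, vol.~3, pp.~149--152, 1960.

\bibitem{dutt}
A.~Dutt and V.~Rokhlin, ``Fast Fourier transforms for nonequispaced data,''
\emph{SIAM J. Sci. Comput.}, vol.~14, no.~6, pp.~1368--1393, 1993.

\bibitem{gu}
M.~Gu and S.~C. Eisenstat, ``A divide-and-conquer algorithm for the symmetric
tridiagonal eigenproblem,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~16, no.~1,
pp.~172--191, 1995.

\bibitem{reznik}
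Y.~A. Reznik, ``Direct factorization of the Karhunen--Lo\`eve transform of AR(1)
sources,'' arXiv:2608.06522, 2026.

\bibitem{thornton}
M.~A. Thornton, ``Karhunen--Lo\`eve transforms of autoregressive windows based on
matched symmetry groups,'' arXiv:2611.11624, 2026.

\bibitem{webb}
M.~Webb and S.~Olver, ``Spectra of Jacobi operators via connection coefficient
matrices,'' arXiv:1702.03095, 2017.

\bibitem{boyd}
J.~P. Boyd, ``A fast algorithm for Chebyshev, Fourier, and sinc interpolation onto
an irregular grid,'' \emph{J. Comput. Phys.}, vol.~103, pp.~243--257, 1992.

\bibitem{fasino}
D.~Fasino, ``Orthogonal Cauchy-like matrices,'' \emph{Numer. Algorithms}, vol.~92,
pp.~619--637, 2023.

\end{thebibliography}
\end{document}
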